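# Random Models in the Trust Region Algorithm With Radius Bounded Below: Beyond Critical Points of Locally Lipschitzian Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhou, Zhang and Sun proved that the nonsmooth trust region algorithm with radius bounded below has only critical accumulation points when every model satisfies the assumptions of Qi and Sun. We prove a theorem that contains theirs. If function values are exact and the radius is also bounded above, the model need only be accurate with some positive probability, however small.

The theorem applies to every locally Lipschitzian function on $R^n$. Take as model the maximum of $n+1$ tangent planes sampled uniformly in the trust region, and as step its least-norm minimizer. Then, almost surely, either the iterates become constant at a directionally stationary point, or every accumulation point is a local minimizer. With sparse restarts of the radius, the second conclusion holds almost surely. With the gradient sampling model instead, accumulation points are almost surely Clarke stationary, and directionally stationary wherever the function is semismooth. Examples show that the lower bound on the radius, the number $n+1$ of planes, and semismoothness cannot be dispensed with. All the results are asymptotic.

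**Keywords** Nonsmooth optimization; trust region algorithm; random model; gradient sampling; local minimizer.

## 1 Introduction

We study the problem

$$(P)\qquad \min_{x\in R^n} f(x), \tag{1.1}$$

in which $f:R^n\to R$ is locally Lipschitzian. Norms are Euclidean, $\mathbb B(x,t)$ is a closed ball, and $\partial f$ is the Clarke subdifferential [23]. A point $x$ is *Clarke stationary* if $0\in\partial f(x)$. It is *directionally stationary* (d-stationary) if

$$\liminf_{d\to0}\frac{f(x+d)-f(x)}{\|d\|}\ge0 .$$

Local minimizers are d-stationary, d-stationary points are Clarke stationary, and both converses are false.

Qi and Sun [2] built a trust region method for (P) on an iteration function $\phi(x,d)$, which takes the place of the linear term of the smooth model. Zhou, Zhang and Sun [1] added a device of Jiang, Fukushima, Qi and Sun [3]: after a successful step, the radius is raised to at least $\Delta_{\min}>0$. Their main result [1, Theorem 3.5] says that every accumulation point is critical for $\phi$, under assumptions A1–A6 recalled in Section 2.

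Later trust region methods reach Clarke stationary points by means of strict models or models with neighborhood information [4, 5]. Trust regions with cutting-plane models are studied in [6]. A radius reset is used in [7] to obtain B-stationarity under complementarity constraints.

Random models were introduced for smooth problems in [8, 9]. There the probability of an accurate model must reach a threshold set by the expansion and contraction factors, equal to $1/2$ in [8]. For nonsmooth problems, random linear terms give Clarke stationarity along suitable subsequences [10].

Gradient sampling [11, 12, 13] gives Clarke stationarity of all accumulation points when $f$ is continuously differentiable on an open set of full measure. The method of [14] handles all Lipschitzian functions and finds approximate stationary points in Goldstein's sense. Randomization yields d-stationary points for structured difference-of-convex problems [15]. Local minimizers can be reached by probing a neighborhood densely, as in random search [16] or with a covering step [17].

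This paper strengthens the theorem of [1] as follows.

1. If the radius is bounded above, the models need only be accurate with positive probability and may be arbitrary otherwise. The probability need not be known or related to the constants of the algorithm (Theorem 3.4 and Corollary 3.5).
2. Models made of $n+1$ sampled tangent planes, with least-norm steps, meet this requirement for every locally Lipschitzian $f$. Almost surely, their accumulation points minimize $f$ over a ball of prescribed radius, provided that restarts are used or the iterates do not become constant (Theorem 4.4(i)). No probing step is added: every trial step comes from the subproblem and is subject to the ratio test.
3. In the same setting, the gradient sampling model almost surely gives Clarke stationarity for every locally Lipschitzian $f$. It gives d-stationarity if $f$ is semismooth, for instance semialgebraic (Theorem 4.4(ii)).

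To our knowledge these results are new. The probabilities in the proofs decay rapidly with $n$, and we make no claim about efficiency.

Fix $x_0\in R^n$, constants $0<c_0\le1$, $0<c_2<c_1<1$, $0<c_3<1<c_4$, radii $\Delta_0,\Delta_{\min}>0$, and $\Delta_{\max}\in[\max\{\Delta_0,\Delta_{\min}\},\infty]$.

**Algorithm TR.** In iteration $k$, choose a function $\phi_k:R^n\to R$ and a symmetric matrix $B_k$, possibly at random, and form the subproblem

$$(SP)\qquad \min_{\|d\|\le\Delta_k}Q_k(d):=f(x_k)+\phi_k(d)+\tfrac12d^TB_kd. \tag{1.2}$$

Let $P_k=f(x_k)-\inf_{\|d\|\le\Delta_k}Q_k(d)$, which is assumed finite. If $P_k\le0$, put $d_k=0$ and $r_k=0$. Otherwise find $d_k$ with

$$\|d_k\|\le\Delta_k,\qquad f(x_k)-Q_k(d_k)\ge c_0P_k, \tag{1.3}$$

and compute

$$r_k=\frac{f(x_k)-f(x_k+d_k)}{f(x_k)-Q_k(d_k)}. \tag{1.4}$$

If $r_k>c_2$, the iteration is *successful* and $x_{k+1}=x_k+d_k$. If not, $x_{k+1}=x_k$. The new radius is

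$$\Delta_{k+1}=\begin{cases}c_3\Delta_k,& r_k\le c_2,\\ \max\{\Delta_{\min},\Delta_k\},& c_2<r_k\le c_1,\\ \min\{\Delta_{\max},\max\{\Delta_{\min},c_4\Delta_k\}\},& r_k>c_1.\end{cases} \tag{1.5}$$

We also allow a variant *with restarts*. Its only change is that $\Delta_{k+1}=\max\{\Delta_{\min},c_3\Delta_k\}$ when iteration $k$ is unsuccessful and $k$ is a perfect square.

A successful iteration lowers $f$ by at least $c_0c_2P_k>0$. Hence $\{x_k\}$ is eventually constant exactly when there are finitely many successful iterations.

The algorithm of [1] is the case $\phi_k=\phi(x_k,\cdot)$, $\Delta_{\max}=\infty$, without restarts, except that it stops when $d_k=0$. As in [1, 2], put

$$\psi(x,\Delta)=\sup\{-\phi(x,d):\|d\|\le\Delta\},$$

and call $x$ *critical* when $\psi(x,\Delta)=0$ for some $\Delta>0$.

## 2 Basic assumptions

Let $L_0=\{x:f(x)\le f(x_0)\}$. The hypotheses of [1] are the following.

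**A1.** $\phi(x,0)=0$, and $\phi(x,\cdot)$ is lower semicontinuous.

**A2.** Along every convergent subsequence of $\{x_k\}$ on which $d_k\to0$, one has $f(x_k+d_k)-f(x_k)\le\phi(x_k,d_k)+o(\|d_k\|)$.

**A3.** For some $\bar\Delta>0$, $\phi(\cdot,d)$ is upper semicontinuous whenever $\|d\|\le\bar\Delta$.

**A4.** $\phi(x,\alpha d)\le\alpha\phi(x,d)$ for $x\in L_0$ and $0\le\alpha\le1$.

**A5.** $\|B_k\|\le b$ for a constant $b$.

**A6.** $L_0$ is bounded.

We say that A2 *holds on $L_0$* if it holds for every convergent sequence in $L_0$ and every sequence of steps tending to zero.

Criticality for such a $\phi$ can be much weaker than d-stationarity. Suppose that A1, A3 and A4 hold and that A2 holds on $L_0$. At a local minimizer $x\in L_0$ we have $0\le\alpha\phi(x,d)+o(\alpha)$, so $\phi(x,\cdot)\ge0$. By A3, every limit of such points is critical. If, for example, $f(x)=\min\{x,0\}$ near $0$ and $f(x_0)\ge0$, then $0$ is critical for *every* such $\phi$, although it is not d-stationary.

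In our setting, $(\phi_k,B_k,d_k)$ is drawn from a law $\Pr_k$ that may depend in any measurable way on the history before iteration $k$. This history generates the $\sigma$-field $\mathcal F_k$, and all events mentioned are assumed measurable. The function $\phi$ now serves only as a reference in the analysis, and the algorithm need not know it.

We fix a constant $b\ge0$ and an error function $\omega:R^n\times(0,\infty)\to[0,\infty]$. Given $\varepsilon>0$ and a vector $s$ with $0<\|s\|\le\Delta_k$, put

$$e_k=\omega(x_k,\|s\|)+\varepsilon\|s\|.$$

Iteration $k$ is called *$(s,\varepsilon)$-accurate* if

$$\|B_k\|\le b, \tag{2.1}$$

$$\phi_k(s)\le\phi(x_k,s)+e_k, \tag{2.2}$$

$$f(x_k+d_k)-f(x_k)\le\phi_k(d_k)+e_k\quad\text{in case }P_k>0\text{ and }c_3\Delta_k\le\|s\|. \tag{2.3}$$

Thus the model is tested at no more than two points, and from one side at each. We replace A1–A6 by three assumptions.

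**H1.** For some $\bar\Delta\in(0,\infty]$, the functions $\phi(\cdot,s)$ and $\omega(\cdot,\|s\|)$ are upper semicontinuous whenever $0<\|s\|\le\bar\Delta$.

**H2.** For all $\varepsilon>0$ and $\Gamma\ge1$ there is $p(\varepsilon,\Gamma)>0$ such that

$$\Pr\nolimits_k\big(\text{iteration }k\text{ is }(s,\varepsilon)\text{-accurate}\big)\ge p(\varepsilon,\Gamma)$$

for every $k$, every possible history with $\|x_k\|\le\Gamma$, and every $s$ with $\|s\|\le\Delta_k\le\Gamma\|s\|$.

**H3.** Either $\Delta_{\max}<\infty$, or H2 holds with $p\equiv1$.

## 3 The global convergence of Algorithm TR

Put

$$\kappa=\frac{2}{c_0(1-c_2)c_3^2}>2,\qquad \Delta_*=\min\{\Delta_0,\Delta_{\min},\bar\Delta\}.$$

We use two standard results [20].

- *Lévy's zero–one law.* If $Z\in\sigma(\bigcup_k\mathcal F_k)$, then $\Pr(Z\mid\mathcal F_k)\to1_Z$ almost surely.
- *The conditional Borel–Cantelli lemma.* If $V_k\in\mathcal F_{k+1}$, then almost surely infinitely many $V_k$ occur if and only if $\sum_k\Pr(V_k\mid\mathcal F_k)=\infty$.

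The first lemma is the usual estimate of the ratio.

**Lemma 3.1** Suppose that iteration $k$ is $(s,\varepsilon)$-accurate and that

$$G:=-\phi(x_k,s)>\kappa\,(e_k+b\|s\|^2). \tag{3.1}$$

Then $P_k\ge G/2$. If also $c_3\Delta_k\le\|s\|$, the iteration is successful.

**Proof.** The vector $s$ is feasible in (1.2). Hence (2.1), (2.2) and (3.1) give

$$P_k\ge G-e_k-\tfrac12b\|s\|^2\ge G/2>0.$$

If $c_3\Delta_k\le\|s\|$, then (2.3), (3.1) and (1.3) give

$$\begin{aligned}f(x_k+d_k)-Q_k(d_k)&\le e_k+\tfrac12b\Delta_k^2\le\frac{e_k+b\|s\|^2}{c_3^2}\\&<\tfrac12c_0(1-c_2)G\le(1-c_2)\,[f(x_k)-Q_k(d_k)].\end{aligned}$$

This says that $1-r_k<1-c_2$. $\square$

**Lemma 3.2** Assume H2, and suppose that restarts are not used. The following holds almost surely: if $x_k=\bar x$ for all large $k$ and $\omega(\bar x,t)=o(t)$ as $t\downarrow0$, then

$$\liminf_{d\to0}\frac{\phi(\bar x,d)}{\|d\|}\ge0. \tag{3.2}$$

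**Proof.** Let $\pi_k=\Pr_k(\text{iteration }k\text{ is successful})$. By the conditional Borel–Cantelli lemma, almost every run with finitely many successes has $\sum_k\pi_k<\infty$. It suffices to show that $\sum_k\pi_k=\infty$ on any run that violates the assertion.

On such a run there are $\gamma>0$ and nonzero $s_j\to0$ with $\phi(\bar x,s_j)\le-\gamma\|s_j\|$. Put $\varepsilon=\gamma/(2\kappa)$ and $\Gamma=\max\{\|\bar x\|,1/c_3\}$.

The radii eventually form a geometric sequence with ratio $c_3$. So for large $j$ there are indices $k_j\to\infty$ with

$$x_{k_j}=\bar x,\qquad c_3\Delta_{k_j}\le\|s_j\|\le\Delta_{k_j}.$$

Since $\omega(\bar x,t)+bt^2=o(t)$, inequality (3.1) holds for $k=k_j$ and $s=s_j$ when $j$ is large. Lemma 3.1 and H2 then give $\pi_{k_j}\ge p(\varepsilon,\Gamma)$. $\square$

The next lemma concerns a single fixed scale $\|s\|$. This is why no threshold on the probability appears.

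**Lemma 3.3** Assume H1–H3. Let $\bar x$ and $s$ satisfy $0<\|s\|\le\Delta_*$ and

$$-\phi(\bar x,s)>\kappa\,\big(\omega(\bar x,\|s\|)+b\|s\|^2\big). \tag{3.3}$$

Then $\bar x$ has an open neighborhood $U$ with the following property. Almost surely, if infinitely many of the events

$$E_k=\{x_k\in U,\ \Delta_k\ge\|s\|\}$$

occur, then $f(x_k)\to-\infty$.

**Proof.** By H1, there are $\varepsilon>0$ and a bounded open set $U\ni\bar x$ such that

$$-\phi(x,s)>\kappa\,\big(\omega(x,\|s\|)+\varepsilon\|s\|+b\|s\|^2\big)\qquad(x\in U).$$

In this proof, "accurate" means $(s,\varepsilon)$-accurate. Put $\eta=c_0c_2\varepsilon\|s\|$. If $E_k$ occurs and iteration $k$ is accurate, Lemma 3.1 gives $P_k\ge\varepsilon\|s\|$ and leaves two possibilities:

- (a) the iteration is successful, and $f(x_k)-f(x_{k+1})\ge\eta$;
- (b) the iteration is unsuccessful and $c_3\Delta_k>\|s\|$, so that $E_{k+1}$ occurs.

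Let $Z_k$ be the event that $f(x_j)-f(x_{j+1})\ge\eta$ for some $j\ge k$. We claim that there are constants $q>0$ and $k_0$ with

$$\Pr(Z_k\mid\mathcal F_k)\ge q\quad\text{on }E_k,\qquad k\ge k_0. \tag{3.4}$$

Suppose first that $\Delta_{\max}<\infty$. Take $\Gamma\ge\max\{\Delta_{\max}/\|s\|,\ \sup_{x\in U}\|x\|\}$ and $p=p(\varepsilon,\Gamma)$. Choose $N\ge1$ with $c_3^N\Delta_{\max}\le\|s\|$. Choose $k_0$ so that any $2N$ consecutive integers from $k_0$ on include at most one square.

Let $k\ge k_0$, and condition on a history in $E_k$. Consider the event that iterations $k,k+1,\dots$ are all accurate, up to and including the first successful one or iteration $k+2N-1$, whichever comes first. By (b), H2 and successive conditioning, its probability is at least $p^{2N}$.

On this event, case (b) cannot occur $2N$ times. If it did, these iterations would include $N$ consecutive ones $j,\dots,j+N-1$ without a restart. Then $c_3\Delta_{j+N-1}=c_3^N\Delta_j\le\|s\|$, contrary to (b). So (a) occurs, and (3.4) holds with $q=p^{2N}$.

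Suppose next that $p\equiv1$. Starting from $E_k$, almost surely every iteration up to and including the first success is accurate. Until that success, the radii do not exceed $\max\{\Delta_k,\Delta_{\min}\}$. There are arbitrarily long blocks of indices without a restart, so (b) cannot persist forever. Thus (3.4) holds with $q=1$.

Finally, fix $j$. For $k\ge j$ we have $Z_j\supset Z_k$. If infinitely many $E_k$ occur, (3.4) gives $\limsup_k\Pr(Z_j\mid\mathcal F_k)\ge q$, and by Lévy's law $Z_j$ occurs almost surely. This holds for every $j$. So the nonincreasing sequence $f(x_k)$ drops by at least $\eta$ infinitely often. $\square$

We can now prove the general convergence theorem.

**Theorem 3.4** Assume H1–H3, and let $\{x_k\}$ be generated by Algorithm TR, with or without restarts. Almost surely, every accumulation point $\bar x$ has the following properties.

(i) If $\omega(\bar x,t)=o(t)$ as $t\downarrow0$, then (3.2) holds.

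(ii) If restarts are used, or if $\{x_k\}$ is not eventually constant, then

$$\phi(\bar x,d)\ge-\kappa\,\big(\omega(\bar x,\|d\|)+b\|d\|^2\big)\qquad\text{for }0<\|d\|\le\Delta_*. \tag{3.5}$$

**Proof.** Let $X$ be the set of points at which (3.5) fails for some $d$. Lemma 3.3 assigns to each point of $X$ a vector and an open neighborhood. Countably many of these neighborhoods $U_i$, with vectors $s_i$, cover $X$. Discard the corresponding null sets, and that of Lemma 3.2.

Consider a remaining run as in (ii), and suppose that it has an accumulation point in $X$. Then, for some $i$, we have $x_k\in U_i$ for infinitely many $k$. For each such $k$, let $k'\le k$ be the last index that is $0$ or immediately follows a success or a restart. The lower bound on the radius gives

$$x_{k'}=x_k\in U_i,\qquad \Delta_{k'}\ge\min\{\Delta_0,\Delta_{\min}\}\ge\|s_i\|.$$

There are infinitely many successes or restarts, so $k'\to\infty$ with $k$. Lemma 3.3 now gives $f(x_k)\to-\infty$. This is impossible, since $f$ is continuous and $\{x_k\}$ has an accumulation point. This proves (ii).

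For the runs covered by (ii), assertion (i) follows from (3.5). For the other runs it is Lemma 3.2. $\square$

Part (i) of the next corollary is the main theorem of [1].

**Corollary 3.5** (i) Under A1–A6, every accumulation point of an infinite run of the algorithm of [1] is critical.

(ii) Let A1, A3, A4 and A6 hold, let A2 hold on $L_0$, and let $\Delta_{\max}<\infty$. Suppose that, for some $p>0$ and for all $k$ and all histories,

$$\Pr\nolimits_k\big(\phi_k=\phi(x_k,\cdot)\text{ and }\|B_k\|\le b\big)\ge p.$$

Then almost surely every accumulation point is critical, whatever models are used in the other iterations.

**Proof.** Let $\mathcal T$ be the set of pairs $(x_k,d_k)$ of the given run in case (i), and $L_0\times R^n$ in case (ii). Define, independently of $x$ and with $\sup\emptyset=0$,

$$\omega(x,t)=\sup\big\{[f(y+d)-f(y)-\phi(y,d)]_+:\ (y,d)\in\mathcal T,\ \|d\|\le t/c_3\big\}.$$

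Then $\omega(x,t)=o(t)$. Otherwise there would be pairs in $\mathcal T$ with $d\to0$ whose errors exceed a fixed positive multiple of $\|d\|$. These steps are nonzero by A1. By A6 we could pass to a subsequence on which $y$ converges, and this would contradict A2.

Now H1 follows from A3. H2 and H3 hold by construction, with $p\equiv1$ in case (i). So Theorem 3.4(i) applies to every accumulation point $\bar x\in L_0$. Together with A4 it gives

$$\phi(\bar x,d)\ge\liminf_{\alpha\downarrow0}\frac{\phi(\bar x,\alpha d)}{\alpha}\ge0\qquad(d\ne0).$$

By A1, $\psi(\bar x,\Delta)=0$. $\square$

## 4 Applications

We now let $f$ be an arbitrary locally Lipschitzian function and take $\Delta_{\max}<\infty$. By Rademacher's theorem, the tangent plane

$$\ell_w(z)=f(w)+\nabla f(w)^T(z-w)$$

exists for almost every $w$.

**Algorithm TR with sampled models.** In iteration $k$, first choose $B_k$ in any way such that

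$$\Pr\nolimits_k(\|B_k\|\le b)\ge p_B, \tag{4.1}$$

where $b\ge0$ and $p_B>0$ are constants. Then, independently of $B_k$, draw $m_k$ independent uniform points $w_1,\dots,w_{m_k}$ from $\mathbb B(x_k,\Delta_k)$. Use throughout one of the models

$$\text{(TP)}\quad\phi_k(d)=\max_i\ell_{w_i}(x_k+d)-f(x_k),\qquad\quad\text{(GS)}\quad\phi_k(d)=\max_i\nabla f(w_i)^Td,$$

and one of the following rules.

**R1.** $m_k=m\ge n+1$ is fixed and $B_k$ is positive semidefinite. When $P_k>0$, the step $d_k$ is the solution of least norm of the convex problem (1.2).

**R2.** $m_k$ is drawn independently from a fixed distribution on the positive integers with unbounded support. The matrix $B_k$ may be indefinite, and $d_k$ is any step that satisfies (1.3).

Under R2, the mean number of gradients per iteration can be arbitrarily close to one. The planes in (TP) are not shifted down, as they usually are in nonconvex bundle methods. Model (GS) is that of gradient sampling [11], without the gradient at $x_k$.

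The key fact is that a random tangent plane has a definite chance of lying almost below $f$ at one prescribed point and almost above $f$ at another. For piecewise affine functions, the existence of such a plane underlies the max–min representation [18]. Sampling along a randomly perturbed segment is also used in [14].

**Lemma 4.1** Let $f$ be Lipschitzian with constant $L>0$ on a closed ball $K$ of radius $\rho$. Let $y,z\in K$ and $0<\theta<1$. If $w$ is uniform in $K$, then with probability at least $\theta^{n+2}/10$,

$$\ell_w(y)\le f(y)+6\theta L\rho\qquad\text{and}\qquad\ell_w(z)\ge f(z)-6\theta L\rho. \tag{4.2}$$

**Proof.** After translation and scaling, $K=\mathbb B(0,1)$ and $L=1$. Let $u\in K$ and $\tau\in[0,1]$ be independent and uniform, and put

$$y_u=(1-\theta)y+\theta u,\qquad z_u=(1-\theta)z+\theta u,\qquad W=(1-\tau)y_u+\tau z_u .$$

Given $\tau$, the point $W$ is uniform in a ball of radius $\theta$ contained in $K$. So the law of $W$ has density at most $\theta^{-n}$ with respect to the uniform law on $K$. It therefore suffices to show that $W$ satisfies (4.2) with probability at least $\theta^2/10$.

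By Fubini's theorem, almost every $u$ has the property that, for almost every $\tau$, the point $W$ is interior to $K$ and $f$ is differentiable there. Fix such a $u$, and let

$$F(\tau)=f(W)-(1-\tau)f(y_u)-\tau f(z_u).$$

Then $F(0)=F(1)=0$, and $F$ has Lipschitz constant $4$. For almost every $\tau$,

$$\ell_W(y_u)-f(y_u)=F(\tau)-\tau F'(\tau),\qquad \ell_W(z_u)-f(z_u)=F(\tau)+(1-\tau)F'(\tau). \tag{4.3}$$

The set $S=\{\tau:|F(\tau)|<\theta\}$ contains an interval of length $\theta/4$ at each end of $[0,1]$, so its measure satisfies $|S|\ge\theta/2$. The truncation of $F$ to $[-\theta,\theta]$ is Lipschitzian, vanishes at both ends, and has derivative $F'1_S$ almost everywhere. Hence $\int_SF'=0$.

Let $S'=\{\tau\in S:F'(\tau)>-\theta\}$. Then $0\le4|S'|-\theta(|S|-|S'|)$, and so

$$|S'|\ge\frac{\theta|S|}{4+\theta}\ge\frac{\theta^2}{10}.$$

For almost every $\tau\in S'$, (4.3) gives $\ell_W(y_u)\le f(y_u)+2\theta$ and $\ell_W(z_u)\ge f(z_u)-2\theta$. The function $\ell_W-f$ has Lipschitz constant $2$ on $K$, and $\|y-y_u\|$ and $\|z-z_u\|$ are at most $2\theta$. So (4.2) follows. $\square$

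To pass from a large sample to $n+1$ points, we combine Helly's theorem with symmetry, as in the scenario approach of [19].

**Lemma 4.2** Let $q_1,\dots,q_M:R^n\to R$ be convex, let $K$ be a closed ball, and let $n+1\le m\le M$. There is a set $I$ of $m$ indices such that $\max_{i\in I}q_i$ and $\max_{i\le M}q_i$ have the same minimum over $K$ and the same minimizer of least norm.

**Proof.** Let $v$ and $d^*$ be the minimum and the least-norm minimizer for the full family. Let $C_i\subset R^{n+1}$ be the epigraph of $q_i$, and put

$$C_0=\{(d,\lambda):d\in K,\ \lambda<v\}\cup\{(d,v):d\in K,\ \|d\|<\|d^*\|\}.$$

The sets $C_0,\dots,C_M$ are convex and have no common point. By Helly's theorem, some $n+2$ of them have no common point. One of these is $C_0$, because the epigraphs do have a common point.

Enlarge the other $n+1$ indices to a set $I$ of size $m$. Then $\max_{i\in I}q_i\ge v$ on $K$, with strict inequality when $\|d\|<\|d^*\|$. Also $\max_{i\in I}q_i(d^*)\le v$. A nonempty closed convex set has a unique point of least norm, so the lemma follows. $\square$

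**Proposition 4.3** Under (4.1) and either R1 or R2, assumptions H1–H3 hold with $\bar\Delta=\infty$ in each of the following cases.

(I) Model (TP), with $\phi(x,d)=f(x+d)-f(x)$ and $\omega=0$.

(II) Model (GS), with $\phi(x,d)=f(x+d)-f(x)$ and

$$\omega(x,t)=\max\{|f(w)+\xi^T(x-w)-f(x)|:\ \|w-x\|\le t/c_3,\ \xi\in\partial f(w)\}.$$

(III) Model (GS), with $\omega=0$ and

$$\phi(x,d)=\max\{\xi^Td:\ \|w-x\|\le\|d\|/c_3,\ \xi\in\partial f(w)\}.$$

**Proof.** H1 holds because $f$ is continuous and $\partial f$ is locally bounded with closed graph. H3 holds because $\Delta_{\max}<\infty$.

To prove H2, fix $\varepsilon$ and $\Gamma$. Let $L>0$ be a Lipschitz constant of $f$ on $\mathbb B(0,\Gamma+\Delta_{\max})$, and choose $\theta\in(0,1)$ with $14\theta L\le c_3\varepsilon$. Fix an integer $M\ge(3/\theta)^n$, with $M\ge m$ under R1 and with $\Pr(m_k=M)>0$ under R2. These choices do not depend on $k$, on the history, or on $s$.

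Take a history and a vector $s$ as in H2. Condition on a value of $B_k$ with $\|B_k\|\le b$. Write

$$x=x_k,\qquad\rho=\min\{\Delta_k,\|s\|/c_3\},\qquad K=\mathbb B(x,\rho).$$

Then $\rho\ge\|s\|\ge\Delta_k/\Gamma$ and $14\theta L\rho\le\varepsilon\|s\|$. Put $y=x+s$ in cases (I) and (II), and $y=x$ in case (III).

*A sample of size $M$.* Let $w_1,\dots,w_M$ be independent and uniform in $\mathbb B(x,\Delta_k)$. Let $\mathcal E$ be the event that all of them lie in $K$ and

$$\max_i\ell_{w_i}(y)\le f(y)+6\theta L\rho,\qquad\max_i\ell_{w_i}\ge f-8\theta L\rho\ \text{ on }K. \tag{4.4}$$

This event is invariant under permutations of the points.

By the usual volume bound, $K$ has a $\theta\rho$-net $z_1,\dots,z_M$, with repetitions allowed. Suppose that each $w_i$ lies in the interior of $K$ and satisfies (4.2) with $z=z_i$. Then $\mathcal E$ occurs, because $\ell_{w_i}-f$ has Lipschitz constant $2L$ on $K$. Lemma 4.1 therefore gives

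$$\Pr(\mathcal E)\ge p_1:=\big(\Gamma^{-n}\theta^{n+2}/10\big)^M.$$

Let $\Phi$ be the model, (TP) or (GS), built from all $M$ points. We claim that on $\mathcal E$,

$$\Phi(s)\le\phi(x,s)+e_k,\qquad f(x+d)-f(x)\le\Phi(d)+e_k\quad(\|d\|\le\rho). \tag{4.5}$$

In case (I) this follows directly from (4.4). For the other cases, note that $\nabla f(w_i)\in\partial f(w_i)$ and

$$\nabla f(w_i)^Td=\ell_{w_i}(x+d)-\ell_{w_i}(x).$$

In case (II) we have $|\ell_{w_i}(x)-f(x)|\le\omega(x,\|s\|)$. So the two models differ by at most $\omega(x,\|s\|)$, and (4.5) follows from (4.4). In case (III), $\Phi(s)\le\phi(x,s)$ by the definition of $\phi$, and (4.4) with $y=x$ gives $\Phi(d)\ge f(x+d)-f(x)-14\theta L\rho$. This proves (4.5).

If $c_3\Delta_k\le\|s\|$, then $\rho=\Delta_k$, so the second inequality in (4.5) covers every feasible step.

*Rule R2.* When $m_k=M$ and $\mathcal E$ occurs, $\phi_k=\Phi$, and (4.5) gives (2.2) and (2.3). So H2 holds with $p=p_B\,p_1\Pr(m_k=M)$.

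*Rule R1.* Regard the actual sample as the first $m$ of the $M$ points. Apply Lemma 4.2 on $\mathbb B(0,\Delta_k)$ to the affine pieces of $\Phi$, each increased by $\frac12d^TB_kd$. At least one index set $I$ has the property stated in that lemma. By symmetry, the probability that $\mathcal E$ occurs and $I=\{1,\dots,m\}$ has this property is at least $p_1/\binom Mm$.

On that event, $\phi_k\le\Phi$ gives (2.2). If $P_k>0$, then $d_k$ solves both subproblems, and their optimal values agree. So $\phi_k(d_k)=\Phi(d_k)$, which gives (2.3). Hence H2 holds with $p=p_B\,p_1/\binom Mm$. $\square$

If $f$ is semismooth at $x$, then [21]

$$\max_{\xi\in\partial f(w)}|f(w)+\xi^T(x-w)-f(x)|=o(\|w-x\|)\qquad(w\to x). \tag{4.6}$$

This is the only consequence of semismoothness that we use. Locally Lipschitzian semialgebraic functions, and more generally tame ones, are semismooth everywhere [22].

**Theorem 4.4** Let $f:R^n\to R$ be locally Lipschitzian. Run Algorithm TR with sampled models, with $\Delta_{\max}<\infty$, under (4.1) and either R1 or R2. Almost surely, every accumulation point $\bar x$ has the following properties.

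(i) With model (TP), $\bar x$ is d-stationary. If restarts are used, or if $\{x_k\}$ is not eventually constant, then moreover

$$f(\bar x+d)\ge f(\bar x)-\kappa b\|d\|^2\qquad\text{for }\|d\|\le\min\{\Delta_0,\Delta_{\min}\}. \tag{4.7}$$

When $b=0$, (4.7) says that $\bar x$ minimizes $f$ over $\mathbb B(\bar x,\min\{\Delta_0,\Delta_{\min}\})$.

(ii) With model (GS), $\bar x$ is Clarke stationary. It is d-stationary if $f$ is semismooth at $\bar x$.

**Proof.** Assertion (i) is Theorem 3.4 in case (I) of Proposition 4.3.

For (ii), apply Theorem 3.4(i) first in case (III). For every unit vector $v$, upper semicontinuity of $\partial f$ gives

$$\max_{\xi\in\partial f(\bar x)}\xi^Tv=\lim_{t\downarrow0}\frac{\phi(\bar x,tv)}t\ge0 .$$

Since $\partial f(\bar x)$ is compact and convex, it contains $0$.

Now apply Theorem 3.4(i) in case (II). By (4.6), semismoothness at $\bar x$ gives $\omega(\bar x,t)=o(t)$. Inequality (3.2) is then d-stationarity. $\square$

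The choice $b=0$ does not rule out second order information. By (4.1), it is enough to set $B_k=0$ with a small fixed probability, and the other matrices need no bound. Assumption A6 is not needed either, although it ensures that accumulation points exist.

On smooth problems the algorithm remains an ordinary first order method. If $\nabla f$ has Lipschitz constant $\Lambda$, then every sample gives $|\phi_k(d)-\nabla f(x_k)^Td|\le\frac32\Lambda\Delta_k^2$ for $\|d\|\le\Delta_k$, with either model.

Our last result shows that the number $n+1$ in Theorem 4.4(i), semismoothness in Theorem 4.4(ii), and the condition $\Delta_{\min}>0$ are all needed.

**Proposition 4.5** Let $\Delta_{\max}<\infty$, $B_k=0$ and $m_k=m$, and let the subproblems be solved exactly.

(i) For every $n$ there is a Lipschitzian function on $R^n$ with bounded level sets, for which $x_0=0$ is not d-stationary and yet almost surely $x_k=0$ for all $k$. This happens for model (TP) with any $m\le n$ and for model (GS) with any $m$, with or without restarts.

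(ii) Replace $\Delta_{\min}$ by $0$. For every $m$ there are a convex piecewise affine function on $R^3$ with bounded level sets and a starting point such that, for either model, the iterates converge with probability at least $1/2$ to a point that is not Clarke stationary.

**Proof.** Both examples use a simplex with vertices $a_i$ and with $0$ in its interior. Let $\sigma>0$ be the distance from $0$ to its boundary, and put $h(x)=\max_ia_i^Tx$. Then $h(x)\ge\sigma\|x\|$. The convex hull of any proper subset of the vertices has distance at least $\sigma$ from $0$.

(i) Take a simplex in $R^n$. Let $T=\{c_3^j\Delta_0,\ c_3^j\Delta_{\min}:j\in\mathbb Z\}$. This set is closed and discrete in $(0,\infty)$, and $c_3T=T$. Choose $z\ne0$ with $\|z\|\notin T$, and let $Y=\{0\}\cup\{c_3^jz:j\ge0\}$. For $0<\eta<\sigma$, define

$$f(x)=\min_{y\in Y}\,\big[h(x-y)-\eta\|y\|\big].$$

This function is Lipschitzian and has bounded level sets. It satisfies $f(0)=0$ and $f(y)\le-\eta\|y\|$ on $Y$, so $0$ is not d-stationary.

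If $f(x)<0$, then $\|x-y\|<\eta\|y\|/\sigma$ for some nonzero $y\in Y$. Hence, for small $\eta$, we have $f(x)\ge0$ whenever $\|x\|\in T$.

Outside a null set, $f$ and all the functions $h(\cdot-y)$, $y\in Y$, are differentiable. At such a point, $\nabla f$ equals the gradient of a term that attains the minimum. So almost surely every sampled gradient is a vertex $a_i$.

Suppose that there has been no success before iteration $k$. Then $x_k=0$ and $\Delta_k\in T$. If the sampled gradients omit a vertex, as they must when $m\le n$, the model has no minimizer in the interior of the trust region. Then either $P_k\le0$, or $\|d_k\|=\Delta_k$ and $f(d_k)\ge0$. If all vertices occur in model (GS), then $\phi_k=h$ and $P_k=0$. In each case the iteration is unsuccessful, and (i) follows by induction.

(ii) Choose $\alpha>0$ with $\lambda:=c_3+m\alpha c_4<1$. Take the triangle with vertices $a_0=(0,\alpha)$, $a_1=(-1,-\alpha)$ and $a_2=(1,-\alpha)$. Put

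$$f(u,v)=h(u)+c_2\sigma|v|\qquad(u\in R^2,\ v\in R).$$

Start at $(0,v_0)$, where $v_0=\Delta_{\max}+1+2\Delta_0/(1-\lambda)$.

Suppose that $x_k=(0,v_k)$ with $v_k>\Delta_{\max}$. Then both models equal $\max_{i\in I}a_i^Td_u+c_2\sigma d_v$, where $I$ indexes the sampled pieces of $h$.

- If $I\ne\{0,1,2\}$, then $P_k\ge\sigma\Delta_k$, while the actual decrease is at most $c_2\sigma\Delta_k$. The iteration is unsuccessful.
- If $I=\{0,1,2\}$, the step is $(0,-\Delta_k)$, and the iterate stays on the axis $u=0$.

The piece $a_0$ is active only in the wedge $|u_1|\le2\alpha u_2$, which fills at most a fraction $\alpha$ of the trust region. So the second case has probability at most $m\alpha$, and $\mathbb E(\Delta_{k+1}\mid\mathcal F_k)\le\lambda\Delta_k$.

Let $\nu$ be the first $k$ with $v_k\le\Delta_{\max}$, with $\nu=\infty$ if there is none. Then $\mathbb E\sum_{k<\nu}\Delta_k\le\Delta_0/(1-\lambda)$. By Markov's inequality, with probability at least $1/2$ this sum is at most $2\Delta_0/(1-\lambda)$.

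On that event $\nu=\infty$, and $x_k$ converges to a point $(0,\bar v)$ with $\bar v\ge1$. The only Clarke stationary point of the convex function $f$ is the origin. $\square$
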